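# Robust PCA on long compressed streams: feedback restores the uncompressed rate for the low-rank component

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA splits an $n\times d$ data matrix into a rank-$r$ matrix $L$, a sparse matrix $S$, and noise. When each row is compressed to $m$ linear measurements, known error bounds grow with the ratio $d/m$. We show that, for estimating $L$ from a long stream, this factor is the price of choosing the compression matrices in advance.

We assume that $L$ has bounded entries, that $S$ is fixed and occupies at most a fraction $s/d$ of each row and column, and that the noise is $N(0,\sigma^2)$. Rows arrive in random order. Each is measured once, by a matrix that may depend on earlier measurements. We give a polynomial-time online method that needs only $m\ge(r+s)\,\mathrm{polylog}(nd)$. If the entry bound is comparable to $\sigma$, $n\ge d$ and $rs\le d$, its squared error is $\sigma^2r(n+ns^2/d+d^2/m)$ up to logarithmic factors, and this is the minimax rate. If also $nm/d^2$ and $d/s^2$ exceed a polylogarithm, the error is at most $(1+o(1))\sigma^2rn$. This matches an oracle that sees the uncompressed data and knows both $S$ and the row space of $L$. Further lower bounds show that polynomial factors can be lost without feedback, with sketches that weight all coordinates evenly, or when the outliers can react to the sketch.

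## 1 Introduction

Many data matrices consist of a few trends shared by all observations, together with gross errors in a small set of entries. Robust PCA separates the two [2, 3, 4]. Ha and Barber [1] asked what remains possible when limits on communication or storage force each row to be compressed. They observe $(L^\star+S^\star+Z)C$ for a random $C\in\mathbb R^{d\times m}$, and estimate $L^\star C$ and $S^\star$ with squared error of order

$$
\frac dm\Big(\sigma^2r(n+m)+(\sigma^2+\alpha_0^2)\,sn\log(nd)\Big).
$$

Here $\alpha_0$ bounds the entries of $L^\star$, and $s$ bounds the number of outliers per row. Halving the number of measurements doubles the bound. They leave the streaming version of the problem open.

In a stream, the measurements of earlier rows can guide the compression of later ones. We call this *feedback*. We show that feedback removes the factor $d/m$ for the low-rank component, even when the target is $L^\star$ itself. The dependence on $m$ moves into a learning cost of order $rd^2/m$, which grows only polylogarithmically with the length of the stream.

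Without outliers there is a natural plan: learn the row space $V$, then measure $V^\top x$ for each new row $x$. Outliers obstruct this plan even when $V$ is known. A Gaussian sketch cannot locate an outlier of size below $\sigma\sqrt{d/m}$. Yet $s$ such outliers can together move a coordinate of $V^\top x$ by $\sigma s/\sqrt m$, which is far above the noise level when $m$ is close to $s$. We use a multilevel sketch that estimates their combined effect without bias, and without having to locate them all.

For example, let $r$ and $\alpha_0/\sigma$ be constant, and take $s=d^{0.4}$, $m=d^{0.41}$ and $n=d^2$. Our results give the following squared errors per row, in units of $\sigma^2$.

| Setting | Error per row |
|---|---|
| Oracle with uncompressed data | $r$ |
| Our method | $\le(1+o(1))\,r$ |
| Any method without feedback | $\gtrsim d^{0.59}$ |
| Feedback, with evenly weighted sketches | $\ge d^{0.39-o(1)}$ |
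| Feedback, with outliers that can react to the sketch | $\ge d^{0.98-o(1)}$ |

### 1.1 Related work

Low-rank plus sparse recovery from nonadaptive measurements is studied in [1, 5, 6, 7], and online algorithms for subsampled or compressed data appear in [8, 9]. Li and Haupt [10] use adaptive measurements to locate outlying columns. The amplification of noise by $d/m$ is known as noise folding [11]. For estimating a single sparse vector, adaptive sensing is known to help little [12]. We know of no earlier result that attains the uncompressed error for $L^\star$ from heavily compressed rows with entrywise outliers.

The closest work has no outliers. Azizyan, Krishnamurthy and Singh [13] determine the cost of nonadaptive compression for covariance estimation. Ongie et al. [14] and Saad-Falcon et al. [15] measure along the current estimate of a subspace or eigenvector, an idea that we also use. Our subspace update is a noisy power method [16], analysed with a randomized range-finding argument [17].

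Our sketch combines CountSketch [18] with the nested subsampling of Indyk and Woodruff [19], in the telescoping form of Braverman and Ostrovsky [20]. Clarkson and Woodruff [21] use related sketches to approximate the objective of robust regression. We need a different guarantee: an exactly unbiased estimate whose error is, with high probability, supported on the outliers. Two of our lower bounds use moment matching, as in [22]. Hardt and Woodruff [23] show a different vulnerability of linear sketches to adaptive inputs.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. The vector $\mathbf 1_T$ is the indicator of $T$, and $\circ$ is the entrywise product. The letters $c,c',c_0,\dots$ denote positive universal constants, and $\lesssim$ hides such a constant. Throughout,

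$$
\Lambda=\log(nd),\qquad n,d\ge2,\qquad 1\le r\le\min(n,d),\qquad 1\le s,m\le d .
$$

## 2 Problem and method

The data matrix is $D=L^\star+S^\star+Z$, where $Z$ has independent $N(0,\sigma^2)$ entries and $\sigma>0$. The matrices $L^\star$ and $S^\star$ are fixed and satisfy

$$
\operatorname{rank}(L^\star)\le r,\qquad \|L^\star\|_\infty\le\alpha_0,\qquad \max_i\|S^\star_{i*}\|_0\le s,\qquad \max_j\|S^\star_{*j}\|_0\le ns/d. \tag{1}
$$

We assume nothing about the sizes of the outliers, and we need no incoherence or eigengap condition on $L^\star$. The column condition is absent from [1]. Without it, $s$ fully corrupted columns force an error of $\alpha_0^2sn$ even for uncompressed data.

The rows arrive in uniformly random order. This can be arranged whenever the analyst decides the order in which to poll them. Before the $t$-th row $x$ arrives, a *procedure* chooses $C_t\in\mathbb R^{d\times m}$, using its own randomness and its earlier measurements. It then observes only $C_t^\top x$. A procedure has *no feedback* if $(C_1,\dots,C_n)$ is drawn independently of the data. The parameters $n,r,s,\sigma,\alpha_0$ are known.

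Our method takes an accuracy $\epsilon\in(0,1/2]$ and uses

$$
\tau=\alpha_0+4\sigma\sqrt\Lambda,\quad H=\lceil2\log_2d\rceil,\quad b=\Big\lceil\frac{32Hs}{\epsilon}\Big\rceil,\quad R=4\lceil c_0\Lambda\rceil,\quad K=\Big\lceil\frac{c_0\Lambda}{\epsilon}\Big\rceil,\quad\delta=\frac{\epsilon}{16K},
$$

where $c_0$ is a large constant. Let $J$ be the smallest integer with $\lceil d/2^J\rceil\le m/(4H)$.

### 2.1 Sketching the clipped row

For a row $x$, let $x^\circ$ be $x$ with its entries clipped to $[-\tau,\tau]$. Write

$$
f=x-x^\circ=\operatorname{soft}_\tau(x)
$$

for the soft-thresholded remainder. Clipping bounds the outliers, but it is nonlinear, so we cannot measure $x^\circ$ along a dense direction. We instead estimate $f$ from a linear sketch and subtract it.

Pad $x$ with zeros to a length divisible by $2^J$, and let $I_0$ be the set of all coordinates. To obtain $I_{l+1}$, split $I_l$ into consecutive pairs and keep one uniformly random member of each pair. Thus $I_l$ has one coordinate in each consecutive block of length $2^l$. One *copy* of the sketch records the following.

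- For each level $l<J$, it records $R$ independent CountSketch tables of $x_{I_l}$. A table gives each coordinate an independent random sign and an independent uniform bucket in $\{1,\dots,b\}$, and stores the signed sum in each bucket.
- At level $J$, it records $x_{I_J}$ directly.

The decoder may use a *pilot* vector $p$. By linearity it can compute the tables of $(x-p)_{I_l}$. For $j\in I_l$, each table gives an estimate of $x_j$: take the bucket containing $j$, multiply by the sign of $j$, and add $p_j$.

Form the interval from the $(R/4)$-th smallest to the $(R/4)$-th largest of these estimates. Let $\check x_j$ be the point of this interval closest to zero, and set $f^{(l)}_j=\operatorname{soft}_\tau(\check x_j)$. At the last level set $f^{(J)}=f_{I_J}$. The estimate of $f$ is

$$
\hat f(p)=f^{(0)}+\sum_{l=1}^J2^l\big(f^{(l)}-f^{(l-1)}\big)_{I_l}. \tag{2}
$$

### 2.2 Estimating one row

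Let $\hat\Pi$ be the projection onto the current $r$-dimensional subspace estimate. We record $\hat\Pi x$, which takes $r$ measurements, and $H$ independent copies of the sketch. With $\hat f_h$ denoting the estimate (2) from copy $h$, compute

$$
p_0=0,\qquad p_h=\hat\Pi\big(x-\hat f_h(p_{h-1})\big),\quad h=1,\dots,H. \tag{3}
$$

The row of $\hat L$ is $p_H$, clipped to $[-\alpha_0,\alpha_0]$. The iteration (3) needs no further access to $x$.

### 2.3 Learning the subspace

Attach $n$ sorted uniform times in $(0,1]$ to the successive arrivals. Because the order is random, the rows of $D$ then have independent uniform arrival times. Cut $(0,1]$ into *epochs* at the points $2^{-k}$, for $1\le k\le\lceil\log_2n\rceil$. Rows in the first epoch are estimated by zero. Every later epoch uses the projection $\hat\Pi$ learned in the preceding one.

Divide an epoch of length $q$ into $K+1$ equal intervals, called *batches*. Each has expected size $N=nq/(K+1)$. Set

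$$
\eta^2=c_0\Big(\frac{\tau^2s^2}{d}+\frac{\tau^4d^2\Lambda}{\sigma^2\delta^2mN}\Big),\qquad\gamma=\sigma+\eta. \tag{4}
$$

For each row $x$, also record an independent uniformly random set $I$ of $m_0=\lfloor m/4\rfloor$ coordinates. Define $w=(d/m_0)\,x^\circ_I$ and $\tilde x=x-\hat f_1(0)$. Batch $k$ defines the matrix

$$
\hat B_k=\gamma^2\mathbf I+\frac1N\sum_{i\in\text{batch }k}w_i\tilde x_i^\top .
$$

We cannot observe $\hat B_k$. However, if $Q$ is chosen before the batch begins, we can compute $\hat B_kQ$ by also measuring $Q^\top x$ for each of its rows.

Start each epoch with a fresh standard Gaussian matrix $Q_0\in\mathbb R^{d\times rK}$. For $k=1,\dots,K$, let $Q_k$ be an orthonormal basis for the range of $\hat B_kQ_{k-1}$, completed arbitrarily if the rank drops. Use the last batch to compute the top $r$ eigenvectors $U$ of the symmetric part of $Q_K^\top\hat B_{K+1}Q_K$. The epoch outputs $\hat\Pi=Q_KUU^\top Q_K^\top$.

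## 3 Theoretical results

### 3.1 Upper bound with feedback

**Theorem 1.** *Assume (1), and let $\epsilon\in(0,1/2]$. There are universal constants $c,c'$ such that, if*

$$
m\ge c\,\epsilon^{-1}\big(r\Lambda+s\Lambda^4\big), \tag{5}
$$

*then the method of Section 2 takes at most $m$ measurements of each row, runs in polynomial time, estimates each row on arrival, and satisfies*

$$
\mathbb E\|\hat L-L^\star\|_F^2\le(1+c'\epsilon)\,\sigma^2rn+\frac{c'}{\epsilon}\cdot\frac{\tau^2rns^2}{d}+\frac{c'\Lambda^5}{\epsilon^6}\cdot\frac{\tau^4}{\sigma^2}\cdot\frac{rd^2}{m}.
$$

**Remark 1.** An oracle that sees $D$, subtracts $S^\star$ and projects onto the true $r$-dimensional row space has risk $\sigma^2rn$. Suppose that (5) holds, $\alpha_0\lesssim\sigma$, $s^2\le\epsilon^2d/\Lambda$ and $n\ge\epsilon^{-7}\Lambda^7d^2/m$. Then Theorem 1 gives risk at most $(1+O(\epsilon))\sigma^2rn$.

### 3.2 Minimax rate and the need for feedback

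The *worst-case risk* of a procedure is the supremum of $\mathbb E\|\hat L-L^\star\|_F^2$ over (1). All our lower bounds allow unlimited computation, and allow $\hat L$ to be formed after the stream ends.

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold.*

*(a) Every procedure has worst-case risk at least $c\min\{\alpha_0^2nd,\ \sigma^2r(n+d^2/m)\}$.*

*(b) If $rs\le d$, every procedure has worst-case risk at least $\alpha_0^2rs\lfloor ns/d\rfloor$, even when $m=d$.*

*(c) Every procedure without feedback has worst-case risk at least $c\min\{\alpha_0^2nd,\ \sigma^2rn\,d/m\}$.*

Taking $\epsilon=1/2$ in Theorem 1 and comparing with (a) and (b) gives the rate.

**Corollary 1.** *Suppose that $\alpha_0\asymp\sigma$, $n\ge d$, $rs\le d$, and (5) holds with $\epsilon=1/2$. Up to a factor $O(\Lambda^7)$, the minimax risk is*

$$
\sigma^2r\Big(n+\frac{ns^2}{d}+\frac{d^2}{m}\Big).
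$$

In this regime, once $n\ge d^2/m$, the rate is the same as for $m=d$.

### 3.3 Requirements on the sketch

Let $\Pi_t$ be the projection onto the column space of $C_t$. Its diagonal entries sum to at most $m$, and describe how the measurements are shared among the coordinates. Call a procedure *$\beta$-flat* if $(\Pi_t)_{jj}\le\beta m/d$ always holds. For $m\gtrsim\Lambda$, the Gaussian and orthogonal matrices of [1] satisfy this bound with constant $\beta$ and high probability.

**Theorem 3.** *There are universal constants $c,c'>0$ such that the following hold whenever $\min\{s,ns/d\}\ge c'\Lambda$.*

*(a) If $rs\le d$, every $\beta$-flat procedure has worst-case risk at least*

$$
c\,n\min\Big\{\frac{\alpha_0^2d}{r},\ \frac{\sigma^2rs^2}{\beta m\Lambda^4}\Big\}.
$$

*(b) Suppose that $s\le m$, and that the outliers in the $t$-th row may be chosen after seeing $C_1,\dots,C_t$. For every procedure there are a rank-one $L^\star$ and a randomized rule for choosing the outliers, always satisfying (1), such that*

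$$
\mathbb E\|\hat L-L^\star\|_F^2\ge c\,nd\min\Big\{\alpha_0^2,\ \frac{\sigma^2s^2}{m^2\Lambda^5}\Big\}.
$$

**Remark 2.** Let $\alpha_0\asymp\sigma$ and $m=s\cdot\mathrm{polylog}(nd)$. By (b), if the outliers can react to the sketch, no procedure improves on $\hat L=0$ by more than a polylogarithmic factor. The independence of $S^\star$ from the sketch is therefore essential to Theorem 1.

## 4 Discussion

For the low-rank component, the tradeoff between compression and accuracy in [1] cannot be avoided by any design fixed in advance. With feedback it is replaced by a learning cost, after which a row can be reduced to $(r+s)\,\mathrm{polylog}(nd)$ numbers at essentially no loss.

Several questions remain. We have not optimized the powers of $\Lambda$ and $\epsilon$. We prove the learning cost optimal only for $\alpha_0\asymp\sigma$, and our bound does not give exact recovery as $\sigma\to0$. We claim no improvement for estimating $S^\star$. We also do not treat adversarial arrival orders or noise added after compression.

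## A Proofs of theorems

### A.1 Proof of Theorem 1

**Background.** Under (5) we have $1\le J\le H\lesssim\Lambda$ and $rK\le d$. The number of measurements per row is at most

$$
r+rK+\frac m4+H\Big(JRb+\frac{m}{4H}\Big)\le m .
$$

The method uses only hashing, sorting and standard matrix factorizations, so it runs in polynomial time.

Let $x_i,\ell_i,z_i$ be the $i$-th rows of $D,L^\star,Z$, and let $T_i$ be the support of the $i$-th row of $S^\star$. Define

$$
\xi_i=x_i^\circ-\ell_i-z_i,\qquad\Sigma=\frac1n\sum_i\ell_i\ell_i^\top,\qquad\Gamma=\frac1n\sum_i\mathbb E\,x_i^\circ x_i^{\circ\top}.
$$

The event $\mathcal G_i=\{\|(x_i)_{T_i^c}\|_\infty\le\tau\}$ fails with probability at most $2d(nd)^{-8}$.

For $j\in T_i$ we have $\mathbb E\xi_{ij}^2\le(\tau+\alpha_0+\sigma)^2\le4\tau^2$. For $j\notin T_i$ we have $|\xi_{ij}|\le|z_{ij}|\mathbf 1\{|z_{ij}|>4\sigma\sqrt\Lambda\}$, so $\mathbb E\|(\xi_i)_{T_i^c}\|^2\le\tau^2/d$. Cauchy–Schwarz and the two sparsity conditions then give, for each unit vector $y$,

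$$
\frac1n\sum_i\mathbb E\langle y,\xi_i\rangle^2\le\frac{8\tau^2s}{n}\sum_i\sum_{j\in T_i}y_j^2+\frac{2\tau^2}{d}\le\frac{10\tau^2s^2}{d}\le\eta^2. \tag{6}
$$

By the triangle inequality in $L^2$,

$$
\Big|\sqrt{y^\top\Gamma y}-\sqrt{y^\top\Sigma y+\sigma^2}\Big|\le\eta. \tag{7}
$$

**Error for a given subspace.** The first lemma describes the error of the sketch.

**Lemma 1.** *Fix $x,p\in\mathbb R^d$ and a set $T$ with $|T|\le s$. There is a random vector $\Delta$, determined by the randomness of one copy of the sketch, such that*

$$
\mathbb E\Delta=0,\qquad\mathbb E\Delta\Delta^\top\preceq\frac\epsilon s\,\|(x-p)_{T^c}\|^2\operatorname{diag}(\mathbf 1_T).
$$

*If $\|x_{T^c}\|_\infty\le\tau$, then $x-\hat f(p)=x^\circ-\Delta$ with probability at least $1-(nd)^{-5}$. If in addition $p=0$, then $\|\Delta\|\lesssim\tau d/\sqrt m$ always.*

Applying it along the iteration (3) gives the following.

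**Lemma 2.** *Fix a projection $\hat\Pi$ of rank $r$. The estimate of row $i$ in Section 2.2 has expected squared error at most $(1+\epsilon)\sigma^2r+g_i(\hat\Pi)$, where $g_i(\hat\Pi)\ge0$ and*

$$
\frac1n\sum_ig_i(\hat\Pi)\lesssim\operatorname{tr}\big((\mathbf I-\hat\Pi)\Sigma\big)+\epsilon\sigma^2r+\frac{\tau^2rs^2}{\epsilon d}.
$$

**Error of the learned subspace.** Fix an epoch and let $B=\Gamma+\gamma^2\mathbf I$.

**Lemma 3.** *With probability $1-O((nd)^{-3})$, every batch of the epoch satisfies $\hat B_k=B^{1/2}(\mathbf I+\Xi_k)B^{1/2}$ with $\|\Xi_k\|\le\delta$.*

**Lemma 4.** *Let $B$ be positive definite with condition number at most $2d^2$. Suppose that $B\succeq\lambda_-\mathbf I$ and that its $(r+1)$-th largest eigenvalue is at most $\lambda_+$, where $\lambda_-\le\lambda_+\le2\lambda_-$. Fix matrices $\hat B_k=B^{1/2}(\mathbf I+\Xi_k)B^{1/2}$ with $\|\Xi_k\|\le\delta$. With probability $1-O((nd)^{-3})$ over $Q_0$, the kernel of the output $\hat\Pi$ is an orthogonal sum of two subspaces, on each of which*

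$$
y^\top By\le\frac{\lambda_+^2}{(1-\epsilon)^2\lambda_-}\|y\|^2 .
$$

The matrices $\hat B_k$ are independent of $Q_0$, because $w_i$ and $\tilde x_i$ do not involve any adaptively chosen direction. We may therefore condition on them and apply Lemma 4.

By (7) and $\operatorname{rank}(\Sigma)\le r$, we can take $\lambda_+=2\gamma^2$ and $\lambda_-=\gamma^2+(\sigma-\eta)_+^2$. The condition number of $B$ is at most $1+\tau^2d/\gamma^2\le2d^2$. Since $\lambda_+-\lambda_-\le4\eta\gamma$, we have $\lambda_+^2/\lambda_-\le2\gamma^2+8\eta\gamma$.

Thus unit vectors in either subspace satisfy $y^\top\Gamma y\le\gamma^2+O(\epsilon\gamma^2+\eta\gamma)$. By (7),

$$
y^\top\Sigma y\lesssim\epsilon\gamma^2+\eta\gamma\lesssim\epsilon\sigma^2+\eta^2/\epsilon .
$$

The restriction of this quadratic form to each subspace has rank at most $r$. On the failure events we use $\operatorname{tr}\Sigma\le\alpha_0^2d$. Together these give

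$$
\mathbb E\operatorname{tr}\big((\mathbf I-\hat\Pi)\Sigma\big)\lesssim r\big(\epsilon\sigma^2+\eta^2/\epsilon\big). \tag{8}
$$

**Combining the epochs.** The first epoch contains at most one row in expectation, and contributes at most $\alpha_0^2d\le\tau^4d^2/(\sigma^2m)$.

Consider a later epoch of length $q$. It starts at a time no later than $1/2$. Given everything before its start, each remaining row falls in it with probability at most $2q$, and has fresh noise and fresh sketch randomness. By Lemma 2, the epoch's expected error beyond $(1+\epsilon)\sigma^2r$ per row is at most $2q\,\mathbb E\sum_ig_i(\hat\Pi)$.

The preceding epoch has length at least $q/2$, so its batches have $N\ge nq/(2K+2)$. By (4) and (8), the excess error is at most a constant times

$$
qn\Big(\epsilon\sigma^2r+\frac{\tau^2rs^2}{\epsilon d}\Big)+\frac{K\Lambda}{\epsilon\delta^2}\cdot\frac{\tau^4rd^2}{\sigma^2m}.
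$$

We have $K\Lambda/(\epsilon\delta^2)\lesssim\Lambda^4/\epsilon^6$. There are $O(\Lambda)$ epochs, and their lengths sum to one. Summing proves the theorem. ∎

### A.2 Proof of Theorem 2

For (a) and (c), take $S^\star=0$, and reveal the arrival order to the analyst. Write $\Pi_{(i)}$ for the projection onto the directions measured in row $i$. By the chain rule, the laws of the observations under $L$ and $L'$ satisfy

$$
\mathrm{KL}(P_L\,\|\,P_{L'})=\frac1{2\sigma^2}\,\mathbb E_L\sum_i\|\Pi_{(i)}(\ell_i-\ell_i')\|^2. \tag{9}
$$

We use Assouad's argument. Suppose $L$ is indexed by independent uniform signs, and the divergence caused by flipping one sign is at most $1/2$ on average. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Every estimator then gets at least a quarter of the signs wrong in expectation.

**Unknown scores.** Take disjoint sets $E_1,\dots,E_r$ of $d_0=\lfloor d/r\rfloor$ columns. Draw $v\in\{\pm1\}^d$ uniformly, and reveal it after the stream ends. Set $L_{ij}=a\,\omega_{ig}v_j$ for $j\in E_g$, and zero elsewhere, where the $\omega_{ig}$ are signs and $a\le\alpha_0$.

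Decode each sign by correlating $\hat L$ with the corresponding pattern. A wrong sign costs at least $a^2d_0$. Whenever the divergence condition holds, the risk is therefore at least $a^2nd/8$.

By (9), flipping $\omega_{ig}$ has divergence $2a^2\sigma^{-2}\,\mathbb E\|\Pi_{(i)}v_{E_g}\|^2$. This is always at most $2a^2d_0/\sigma^2$. Choosing $a^2=\min\{\alpha_0^2,\sigma^2/(4d_0)\}$ gives the term $\sigma^2rn$ in (a).

Without feedback, $\Pi_{(i)}$ is independent of $v$, so $\sum_g\mathbb E\|\Pi_{(i)}v_{E_g}\|^2\le m$. We may then choose $a^2=\min\{\alpha_0^2,\sigma^2r/(4m)\}$, which proves (c).

**Unknown loadings.** Take $r$ disjoint groups of $\lfloor n/r\rfloor$ rows. Set $L_{ij}=a\,\omega_{gj}$ for $i$ in group $g$, and zero elsewhere. Since $\operatorname{tr}\Pi_{(i)}\le m$, the average divergence in (9) is at most $2a^2nm/(\sigma^2rd)$, even with feedback. Choose $a^2=\min\{\alpha_0^2,\sigma^2rd/(4nm)\}$. The risk is again at least $a^2nd/8$, which completes (a).

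**Erased blocks.** If $rs\le d$, we can place $r$ blocks of size $\lfloor ns/d\rfloor\times s$ on disjoint rows and columns. Let $M$ equal $\alpha_0$ on these blocks and zero elsewhere. The pairs $(L^\star,S^\star)=(M,-M)$ and $(-M,M)$ satisfy (1) and generate the same data. One of them has risk at least $\|M\|_F^2$, which proves (b). ∎

### A.3 Proof of Theorem 3

Both parts rely on the fact that rare outliers can hide a small shift.

**Lemma 5.** *There is a universal $c_1>0$ with the following property. For $\rho\in(0,1)$ and $|\mu|\le c_1\rho/\Lambda^2$ there is a law $F_{\mu,\rho}$ on $[-1,1]$ that puts mass $1-\rho$ on $\mu$. Let $\Pi$ be a projection of size at most $d\times d$, and let $\kappa$ satisfy $\kappa_j^2\Pi_{jj}\le\sigma^2$ for all $j$. Let $W_j\sim F_{\mu_j,\rho_j}$ and $z\sim N(0,\sigma^2\mathbf I)$ be independent. Then the law of $\Pi(\kappa\circ W+z)$ is within total variation $(nd)^{-3}$ of its law when all $\mu_j=0$.*

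We also use a Chernoff bound. If the successive conditional means of a sequence of indicators always sum to at most $M/2$, then the indicators sum to more than $M$ with probability at most $e^{(e-1)M/2-M}\le e^{-M/8}$.

**Flat sketches.** Use the column sets $E_g$ from A.2, and split the rows into $r$ groups of size at most $\lceil n/r\rceil$. Set

$$
\rho=\frac{s}{8d_0},\qquad\kappa=\sigma\sqrt{\frac{d}{\beta m}},\qquad a=\min\Big\{\alpha_0,\frac{c_1\rho\kappa}{\Lambda^2}\Big\}.
$$

Give each row a uniform sign $\omega_i$. For $i$ in group $g$ and $j\in E_g$, let $L^\star_{ij}=a\omega_i$ and $L^\star_{ij}+S^\star_{ij}=\kappa W_{ij}$, with independent $W_{ij}\sim F_{a\omega_i/\kappa,\rho}$. All other entries of $L^\star$ and $S^\star$ are zero. These matrices are drawn before the stream starts.

The expected number of outliers is $s/8$ per row and at most $ns/(2d)$ per column. For large $c'$, condition (1) therefore fails with probability at most $(nd)^{-4}$.

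By Lemma 5, flipping $\omega_i$ changes the conditional law of the measurements of row $i$ by at most $2(nd)^{-3}$ in total variation. The same bound holds for the whole sequence of observations, since no other step depends on $\omega_i$ except through these measurements. Each sign is thus decoded wrongly with probability at least $1/4$, and the Bayes risk is at least $a^2d_0n/4$.

We may assume that the entries of $\hat L$ lie in $[-a,a]$. The event that (1) fails then contributes at most $4a^2(nd)^{-3}$. The worst-case risk is therefore $\gtrsim a^2d_0n$, which is (a).

**Outliers that react to the sketch.** Let every row of $L^\star$ equal $\theta$, drawn uniformly from $\{\pm a\}^d$, where

$$
a=\min\Big\{\alpha_0,\ \frac{c_1\sigma s}{64\,m\Lambda^{5/2}}\Big\}.
$$

The adversary keeps a set $A$ of active columns, initially all of them. At time $t$, let $\Pi$ be the projection in $\mathbb R^A$ onto the column space of $C_t$ restricted to the coordinates in $A$. We give the analyst $\Pi x_A$ and all of $x_{A^c}$, which together determine $C_t^\top x$. Put

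$$
\nu=\Pi\theta_A,\qquad\rho_j=\frac{s\,\Pi_{jj}}{16m},\qquad\kappa_j=\frac{\sigma}{\sqrt{\Pi_{jj}}}.
$$

Coordinates with $\Pi_{jj}=0$ do not affect $\Pi x_A$ and are left alone. Suppose that

$$
|\nu_j|\le4a\sqrt{\Lambda\Pi_{jj}}\quad\text{for all }j\in A. \tag{10}
$$

Then $|\nu_j|/\kappa_j\le c_1\rho_j/\Lambda^2$. The adversary draws independent $W_j\sim F_{\nu_j/\kappa_j,\rho_j}$ and adds the outlier $\kappa_jW_j-\nu_j$ to coordinate $j$. This outlier is nonzero with probability $\rho_j$. Since $\Pi\theta_A=\Pi\nu$, we get

$$
\Pi x_A=\Pi(\kappa\circ W+z_A).
$$

If (10) ever fails, the adversary stops adding outliers.

A column is removed from $A$ once its accumulated values of $\rho_j$ reach $ns/(4d)$. These values sum to at most $s/16$ in each row, so at most $d/4$ columns are ever removed. In each column they sum to at most $ns/(2d)$. The adversary also stops if it is about to violate (1). By the Chernoff bound this has probability at most $(nd)^{-4}$.

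Now compare with a reference experiment in which $\Pi x_A$ is replaced by $\Pi(\kappa\circ W+z_A)$ with $W_j\sim F_{0,\rho_j}$. There, the observations depend on $\theta$ only through removed columns, and the set $A$ is determined by the earlier sketches. Hence $\theta_A$ remains uniform given the past and $C_t$. Since $\sum_k\Pi_{jk}^2=\Pi_{jj}$, Hoeffding's inequality shows that (10) ever fails in the reference experiment with probability at most $2(nd)^{-7}$.

While (10) holds, Lemma 5 couples each step of the two experiments with failure probability at most $(nd)^{-3}$. Including the stopping event above, the two experiments can be coupled to agree with probability at least $3/4$.

Let $\bar\theta$ be the average row of $\hat L$, so that $\|\hat L-L^\star\|_F^2\ge n\|\bar\theta-\theta\|^2$. In the reference experiment, with probability at least $1/2$, the vector $\bar\theta$ misses the sign of at least half of the coordinates that are still active. In the real experiment, the loss is therefore at least $3a^2nd/8$ with probability at least $1/4$. Averaging over $\theta$ proves (b). ∎

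## B Proofs of lemmas

### B.1 Proof of Lemma 1 (unbiased sketch)

Write $h=x-p$ and $e^{(l)}=(f^{(l)}-f)_{I_l}$. Since $e^{(J)}=0$, rearranging (2) gives

$$
\hat f(p)-f=\sum_{l=0}^{J-1}2^l\,e^{(l)}\circ\big(\mathbf 1-2\cdot\mathbf 1_{I_{l+1}}\big). \tag{11}
$$

Let $\zeta_l=4\|h_{I_l\setminus T}\|/\sqrt b$ and $\bar e^{(l)}_j=e^{(l)}_j\mathbf 1\{j\in T,\ |e^{(l)}_j|\le\zeta_l\}$. Define $\Delta$ as the right side of (11), with $\bar e^{(l)}$ in place of $e^{(l)}$.

**Moments.** Given the sets and tables up to level $l$, the vector $\mathbf 1-2\cdot\mathbf 1_{I_{l+1}}$ consists of uniform signs on $I_l$. They are opposite within each pair and independent across pairs. The terms of $\Delta$ are therefore martingale differences. Hence $\mathbb E\Delta=0$, and

$$
\mathbb E\Delta\Delta^\top\preceq2\sum_{l<J}4^l\,\mathbb E\big[\zeta_l^2\operatorname{diag}(\mathbf 1_{T\cap I_l})\big].
$$

Two distinct coordinates both lie in $I_l$ with probability at most $4^{-l}$. For $j\in T$ this gives

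$$
4^l\,\mathbb E\big[\zeta_l^2\mathbf 1\{j\in I_l\}\big]\le16\|h_{T^c}\|^2/b .
$$

The covariance bound follows because $32J/b\le\epsilon/s$.

**Agreement with the estimator.** Condition on $I_l$ and fix $j\in I_l$. The error of one table's estimate of $x_j$ is symmetric about zero. Another element of $T$ shares the bucket of $j$ with probability at most $s/b\le1/16$. The contribution from coordinates outside $T$ has variance at most $\|h_{I_l\setminus T}\|^2/b$. By Chebyshev's inequality, the error exceeds $\zeta_l$ in absolute value with probability at most $1/8$.

By Hoeffding's inequality, the following all hold with probability at least $1-3e^{-R/32}$:

- at least $R/4$ of the errors are nonnegative;
- at least $R/4$ are nonpositive;
- fewer than $R/4$ exceed $\zeta_l$ in absolute value.

The decoder's interval then contains $x_j$ and lies within $\zeta_l$ of it. So $|\check x_j|\le|x_j|$ and $|\check x_j-x_j|\le\zeta_l$. It follows that $|e^{(l)}_j|\le\zeta_l$, and that $e_j^{(l)}=0$ whenever $|x_j|\le\tau$.

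If $\|x_{T^c}\|_\infty\le\tau$, a union bound over $j$ and $l$ shows that $\bar e^{(l)}=e^{(l)}$ for all $l$, with probability at least $1-(nd)^{-5}$. On this event $x-\hat f(p)=x^\circ-\Delta$.

**Uniform bound.** If also $p=0$, then $\zeta_l\le4\tau\sqrt{2d/(2^lb)}$ for $l<J$. Minimality of $J$ gives $2^J\le16Hd/m$. Therefore

$$
\|\Delta\|\le\sum_{l<J}2^l\sqrt s\,\zeta_l\lesssim\tau\sqrt{sd\,2^J/b}\lesssim\tau d/\sqrt m .\qquad∎
$$

### B.2 Proof of Lemma 2 (error for one row)

Fix a row, drop its index, and condition on $x$ in the event $\mathcal G$. Define $\bar p_0=0$ and $\bar p_h=\hat\Pi(x^\circ-\Delta_h)$, where $\Delta_h$ comes from Lemma 1 for copy $h$ and pilot $\bar p_{h-1}$. Each copy is independent of its pilot. By induction, $p_H=\bar p_H$ except with probability $H(nd)^{-5}$.

Let $\chi=s^{-1}\sum_{j\in T}\hat\Pi_{jj}\le1$ and $v_h=\mathbb E[\|\hat\Pi\Delta_h\|^2\mid x]$. On $\mathcal G$ we have $x=x^\circ$ outside $T$. Lemma 1 gives $v_1\le\epsilon\tau^2d$ and, for $h\ge2$,

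$$
v_h\le\epsilon\chi\,\mathbb E\big[\|x^\circ-\bar p_{h-1}\|^2\mid x\big]=\epsilon\chi\big(\|(\mathbf I-\hat\Pi)x^\circ\|^2+v_{h-1}\big).
$$

Since $\epsilon\le1/2$ and $2^{-H}\le d^{-2}$, we obtain $v_H\le2\epsilon\chi\|(\mathbf I-\hat\Pi)x^\circ\|^2+\tau^2/d$. Substituting $x^\circ=\ell+z+\xi$ gives

$$
\mathbb E[v_H\mathbf 1_{\mathcal G}]\lesssim\|(\mathbf I-\hat\Pi)\ell\|^2+\epsilon\chi(\sigma^2d+\tau^2s)+\tau^2/d. \tag{12}
$$

The final clipping cannot increase the error, and it bounds the squared error by $4\alpha_0^2d$. The failure events therefore contribute $O(\tau^2/d)$. Because $\Delta_H$ has conditional mean zero, the expected squared error of the row is at most

$$
\|(\mathbf I-\hat\Pi)\ell\|^2+\mathbb E\|\hat\Pi(z+\xi)\|^2+\mathbb E[v_H\mathbf 1_{\mathcal G}]+O(\tau^2/d).
$$

The second term is at most $(1+\epsilon)\sigma^2r+(1+\epsilon^{-1})\mathbb E\|\hat\Pi\xi\|^2$.

Now average over rows. By (6), the average of $\mathbb E\|\hat\Pi\xi\|^2$ is at most $10r\tau^2s^2/d$. By the column condition in (1), the average of $\chi$ is at most $r/d$. Together with (12), these prove the lemma. ∎

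### B.3 Proof of Lemma 3 (concentration of a batch)

We use the matrix Bernstein inequality [24, Theorem 1.6]. It concerns independent mean-zero $d\times d$ matrices $Y_i$ with $\|Y_i\|\le M$ and $\max\{\|\sum_i\mathbb EY_iY_i^\top\|,\|\sum_i\mathbb EY_i^\top Y_i\|\}\le v$, and states that

$$
\mathbb P\Big\{\Big\|\sum_iY_i\Big\|\ge t\Big\}\le2d\exp\Big(-\frac{t^2/2}{v+Mt/3}\Big).
$$

Let $\bar x_i=x_i^\circ-\Delta_i\mathbf 1_{\mathcal G_i}$, where $\Delta_i$ comes from Lemma 1 for the first copy and pilot zero. With probability $1-O((nd)^{-4})$, we have $\tilde x_i=\bar x_i$ for all rows.

Given $x_i$, the vectors $w_i$ and $\bar x_i$ are independent, and both have mean $x_i^\circ$. Both have norm $O(\tau d/\sqrt m)$. A direct calculation for $w_i$, and Lemma 1 with (1) for $\bar x_i$, give

$$
\mathbb E[w_iw_i^\top\mid x_i]\preceq x_i^\circ x_i^{\circ\top}+\frac{\tau^2d}{m_0}\mathbf I,\qquad\mathbb E[\|\bar x_i\|^2\mid x_i]\le2\tau^2d,\qquad\frac1n\sum_i\mathbb E\,\bar x_i\bar x_i^\top\preceq\Gamma+\tau^2\mathbf I.
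$$

For a fixed batch, the matrices

$$
X_i=N^{-1}\mathbf 1\{i\in\text{batch}\}\,B^{-1/2}w_i\bar x_i^\top B^{-1/2}
$$

are independent, and their means sum to $B^{-1/2}\Gamma B^{-1/2}$. Using $B\succeq\Gamma$ and $B\succeq\gamma^2\mathbf I$, we find

$$
\|X_i\|\lesssim\frac{\tau^2d^2}{\gamma^2mN},\qquad
\Big\|\sum_i\mathbb EX_iX_i^\top\Big\|\lesssim\frac{\tau^2d}{\gamma^2N}\Big(1+\frac{\tau^2d}{\gamma^2m}\Big),\qquad
\Big\|\sum_i\mathbb EX_i^\top X_i\Big\|\lesssim\frac{\tau^2d^2}{\gamma^2mN}\Big(1+\frac{\tau^2}{\gamma^2}\Big).
$$

We have $m\le d$, $\gamma\ge\max\{\sigma,\eta\}$ and $\tau\ge\sigma$. All three quantities are therefore at most a constant times

$$
\frac{\tau^4d^2}{\sigma^2\eta^2mN}\le\frac{\delta^2}{c_0\Lambda}.
$$

For large $c_0$, Bernstein's inequality gives $\|\sum_i(X_i-\mathbb EX_i)\|\le\delta$ with probability at least $1-(nd)^{-5}$. When $\tilde x_i=\bar x_i$ for all $i$, this sum is $\Xi_k$. A union bound over the $K+1\le2d$ batches finishes the proof. ∎

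### B.4 Proof of Lemma 4 (power method without an eigengap)

Rescale so that $\lambda_+=1$. Then $\|B^{-1}\|\le2$. The two subspaces are $\operatorname{range}(Q_K)^\perp$ and $\operatorname{range}(Q_K)\cap\ker\hat\Pi$.

Let $y$ be a unit vector in the first subspace. Put $u=B^{1/2}y$ and

$$
M=B(\mathbf I+\Xi_1^\top)\cdots B(\mathbf I+\Xi_K^\top).
$$

Since $y$ is orthogonal to the range of $\hat B_K\cdots\hat B_1Q_0$, we have $Q_0^\top B^{-1/2}Mu=0$. We bound $\|Mu\|$ from both sides.

**Upper bound.** The matrix $B$ is the sum of a matrix of norm at most one and a matrix of rank at most $r$. By telescoping, $M=M_0+M_1$ with $\|M_0\|\le(1+\delta)^K$ and $\operatorname{rank}(M_1)\le rK$. Choose a subspace of dimension $rK$ containing the range of $B^{-1/2}M_1$. On this subspace, $Q_0^\top$ acts as a square standard Gaussian matrix.

A $k\times k$ standard Gaussian matrix has least singular value below $t/\sqrt k$ with probability at most $2.35t$ [25, Theorem 3.3]. Apply this with $t=(nd)^{-3}$, and bound $\|Q_0\|_F^2$ by Markov's inequality. With probability $1-O((nd)^{-3})$, the identity $Q_0^\top B^{-1/2}M_1u=-Q_0^\top B^{-1/2}M_0u$ then implies

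$$
\|B^{-1/2}M_1u\|\le(nd)^6\|B^{-1/2}M_0u\|
$$

for all such $y$ at once. By the bound on the condition number,

$$
\|Mu\|\le(nd)^8(1+\delta)^K\|u\|. \tag{13}
$$

**Lower bound.** Define $\phi(v)=\|B^{-1}v\|/\|v\|\le2$. Cauchy–Schwarz gives $\|v\|^2\le\|Bv\|\,\|B^{-1}v\|$, and hence

$$
\|Bv\|\ge\|v\|/\phi(v),\qquad\phi(Bv)\le\phi(v).
$$

Also,

$$
\phi\big((\mathbf I+\Xi_k^\top)v\big)\le\frac{\phi(v)+2\delta}{1-\delta}\le\phi(v)+8\delta .
$$

Suppose that $\phi(u)\le1-\epsilon$. Since $8\delta K=\epsilon/2$, the value of $\phi$ stays at most $1-\epsilon/2$ as the factors of $M$ are applied to $u$. Thus

$$
\|Mu\|\ge\Big(\frac{1-\delta}{1-\epsilon/2}\Big)^K\|u\|.
$$

For large $c_0$ this contradicts (13). We conclude that

$$
(1-\epsilon)^2<\phi(u)^2=\frac{y^\top B^{-1}y}{y^\top By}\le\frac1{\lambda_-\,y^\top By},
$$

which is the required bound on the first subspace.

**Second subspace.** The symmetric part of $Q_K^\top\hat B_{K+1}Q_K$ lies between $(1-\delta)Q_K^\top BQ_K$ and $(1+\delta)Q_K^\top BQ_K$. By interlacing, its $(r+1)$-th eigenvalue is at most $1+\delta$. A unit vector $y$ in the second subspace therefore has

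$$
y^\top By\le\frac{1+\delta}{1-\delta}\le(1-\epsilon)^{-2}.
$$

This suffices because $\lambda_-\le1$. ∎

### B.5 Proof of Lemma 5 (hiding a shift)

Choose an integer $k\asymp\Lambda$ such that $d\,(\sum_{l>k}1/l!)^{1/2}\le(nd)^{-3}$. Let $\pi$ be the arcsine law on $[-1,1]$, let $\mathsf T_l$ be the Chebyshev polynomials, and set

$$
\mathcal K(u,x)=1+2\sum_{l=1}^k\mathsf T_l(u)\mathsf T_l(x).
$$

By orthogonality, $\int g(x)\mathcal K(u,x)\,\pi(dx)=g(u)$ for every polynomial $g$ of degree at most $k$. With $\mathrm{Dirac}_\mu$ denoting the point mass at $\mu$, define

$$
F_{\mu,\rho}=(1-\rho)\,\mathrm{Dirac}_\mu+\big[\rho+(1-\rho)\big(\mathcal K(0,x)-\mathcal K(\mu,x)\big)\big]\pi(dx).
$$

We have $|\mathsf T_l(\mu)-\mathsf T_l(0)|\le l\,|\arcsin\mu|\le2l|\mu|$, so $|\mathcal K(0,x)-\mathcal K(\mu,x)|\le4k^2|\mu|$. The bracket is thus nonnegative when $|\mu|\le\rho/(4k^2)$, which determines $c_1$. For $g$ of degree at most $k$,

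$$
\int g\,dF_{\mu,\rho}=(1-\rho)g(0)+\rho\int g\,d\pi .
$$

Hence $F_{\mu,\rho}$ is a probability law whose first $k$ moments do not depend on $\mu$.

Now replace the $\mu_j$ by zero one at a time, conditioning on the other coordinates of $W$. The variable $W_j$ affects the observation only along the $j$-th column of $\Pi$. In units of $\sigma$, that component is a fixed shift of $\vartheta W_j+N(0,1)$, where $\vartheta=\kappa_j\sqrt{\Pi_{jj}}/\sigma$ has $|\vartheta|\le1$. The orthogonal component is independent of it.

Let $W\sim F_{\mu_j,\rho_j}$ and $W'\sim F_{0,\rho_j}$. Expand the two mixture densities in Hermite polynomials and apply Cauchy–Schwarz under the standard normal law. This bounds their total variation distance by

$$
\frac12\Big(\sum_{l\ge1}\frac{\vartheta^{2l}\big(\mathbb EW^l-\mathbb EW'^l\big)^2}{l!}\Big)^{1/2}\le\Big(\sum_{l>k}\frac1{l!}\Big)^{1/2}.
$$

Summing over at most $d$ coordinates proves the lemma. ∎

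## References

[1] W. Ha and R. F. Barber. Robust PCA with compressed data. *NIPS*, 2015.

[2] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

[4] A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

[5] M. Mardani, G. Mateos and G. B. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. arXiv:1204.6537.

[6] J. Wright, A. Ganesh, K. Min and Y. Ma. Compressive principal component pursuit. arXiv:1202.4596.

[7] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457.

[8] J. He, L. Balzano and A. Szlam. Incremental gradient on the Grassmannian for online foreground and background separation in subsampled video. *CVPR*, 2012.

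[9] P. Pan, J. Feng, L. Chen and Y. Yang. Online compressed robust PCA. *IJCNN*, 2017.

[10] X. Li and J. Haupt. Identifying outliers in large matrices via randomized adaptive compressive sampling. arXiv:1407.0312.

[11] E. Arias-Castro and Y. C. Eldar. Noise folding in compressed sensing. *IEEE Signal Process. Lett.*, 2011.

[12] E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013.

[13] M. Azizyan, A. Krishnamurthy and A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inform. Theory*, 2018.

[14] G. Ongie, D. Hong, D. Zhang and L. Balzano. Enhanced online subspace estimation via adaptive sensing. *Asilomar*, 2017.

[15] A. Saad-Falcon, B. Ancelin and J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. Preprint, 2025.

[16] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.

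[17] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 2011.

[18] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[19] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[20] V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. *APPROX*, 2013.

[21] K. L. Clarkson and D. P. Woodruff. Sketching for M-estimators: a unified approach to robust regression. *SODA*, 2015.

[22] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[23] M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

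[25] A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
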